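# A Short Proof of Privacy for Federated Heavy Hitters Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The TrieHH algorithm of Zhu, Kairouz, McMahan, Sun and Li finds frequent sequences by sampling a fixed number of users and discarding prefixes with fewer than $\theta$ votes. Their main theorem says that this is differentially private without added noise. We prove their privacy inequality with one union bound and one double count. We obtain the same $\varepsilon$, a smaller $\delta$, and a wider range of parameters.

Like the original proof, ours bounds the output probabilities on a dataset by those obtained after erasing one user's sequence. The usual definition of differential privacy also requires the reverse inequality. We show that the reverse inequality is false under the original hypotheses, and we prove it under an explicit lower bound on the batch size. This bound holds for all the parameters tabulated in the original paper for $10^5$ to $10^7$ users.

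## 1 Introduction

A service provider often wants to know which items are popular among its users, such as new words typed on a keyboard, without collecting their data. TrieHH [1] does this by growing a trie one level at a time. In each round, $m=\gamma\sqrt n$ of the $n$ users are sampled, and a prefix is kept if at least $\theta$ of them vote for it.

The main theorem of [1] (their Theorem 1) concerns sequences of length at most $L$ and parameters satisfying

$$4\le\theta\le\sqrt n,\qquad 1\le\gamma\le\frac{\sqrt n}{\theta+1}.\tag{1}$$

It asserts $(\varepsilon,\delta)$-differential privacy (DP) with

$$\varepsilon=L\ln\Big(1+\frac{1}{\frac{\sqrt n}{\gamma\theta}-1}\Big),\qquad \delta=\frac{\theta-2}{(\theta-3)\,\theta!}.\tag{2}$$

The proof in [1] compares a dataset $\mathcal D$ with the dataset $\mathcal D'$ in which one user's sequence is replaced by the empty sequence. Its conclusion is that, for every set $\mathcal S$ of outputs, the algorithm $\mathcal M$ satisfies

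$$P(\mathcal M(\mathcal D)\in\mathcal S)\le e^{\varepsilon}P(\mathcal M(\mathcal D')\in\mathcal S)+\delta.\tag{3}$$

That proof takes several pages. One lemma expands the number of relevant batches into sums of binomial coefficients. A second compares a hypergeometric tail with a geometric series. The two are combined by partitioning the outputs according to how much of the user's sequence they contain.

**Contributions.** We prove (3) without these calculations (Theorem 1). The key fact is that at most $\theta$ holders of a prefix can be pivotal in a batch, while symmetry makes every holder pivotal equally often. The complete proof is Appendix A, which uses no outside result. It improves $\delta$ to $1/\theta!$ and needs only $m\theta<n$ in place of (1).

The statement in [1] can also be read as claiming (3) with the two datasets exchanged. That direction is not treated in [1], and it is false (Proposition 1). We therefore cannot prove the two-sided statement throughout (1). We prove it, with the same privacy parameters, once $m$ is large enough (Theorem 2 and Corollary 1). Theorem 1 does not depend on these additional results.

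**Related work.** We take from [1] the division into rare and popular prefixes at about $n/m$ holders, and the idea of charging only one rare prefix to $\delta$. What changes is how each case is proved. We know of no other proof of (3) for this algorithm.

Li, Qardaji and Su [2] showed that independent (Poisson) sampling followed by suppression of small counts gives DP. Bharadwaj and Cormode [3] gave a compact analysis of this mechanism and applied it to tries. Theirs is the closest and simplest related argument we know. It computes a binomial likelihood ratio, applies a Chernoff–Hoeffding bound, and composes over rounds, which multiplies $\delta$ by $L$. It relies on independent sampling and does not cover fixed batches. Our proof of Theorem 1 needs neither the distribution of a count, nor a Chernoff bound, nor a composition theorem.

Bharadwaj and Cormode also observed that a fixed batch size leaks information when counts are released [3, Section 3.2]. Proposition 1 shows that it can leak even when only the trie is released. Lebeda et al. [4] discuss the need to distinguish sampling schemes, and directions of adjacency, for other mechanisms. Counting pivotal voters, switching arguments, and conditioning an independent sample on its size are standard techniques.

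## 2 Preliminaries

**Model and notation.** Each of $n$ users has one sequence of length at most $L$, including any end symbol. Write $p_i(w)$ for the prefix of $w$ of length $i$. A user *holds* every prefix of her sequence. A *batch* is a set of $m$ users, where $m$ and $\theta$ are positive integers. Put

$$q=m/n=\gamma/\sqrt n.$$

Then (1) implies $q\le 1/(\theta+1)$, and the $\varepsilon$ in (2) satisfies $e^\varepsilon=(1-q\theta)^{-L}$.

The algorithm $\mathcal M$ draws independent uniform batches $B_1,\dots,B_L$ and starts with the trie consisting of the root. In round $i$ it adds each string of length $i$ whose parent is in the trie and which has at least $\theta$ holders in $B_i$. The version in [1] stops when a round adds nothing. This gives the same output, since no later round could add anything.

Fix a trie $T$ of depth at most $L$. Let $A_i$ be the set of batches that, on $\mathcal D$, extend the first $i-1$ levels of $T$ to exactly its first $i$ levels. Define $A_i'$ in the same way for $\mathcal D'$. The output on $\mathcal D$ is $T$ exactly when $B_i\in A_i$ for every $i$, and likewise for $\mathcal D'$. Hence

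$$P(\mathcal M(\mathcal D)=T)=\prod_{i=1}^L\frac{|A_i|}{\binom nm},\qquad P(\mathcal M(\mathcal D')=T)=\prod_{i=1}^L\frac{|A_i'|}{\binom nm}.\tag{4}$$

**Differential privacy.** Throughout, a user $u$ has the sequence $w$ in $\mathcal D$ and the empty sequence in $\mathcal D'$, and the datasets otherwise agree. This is the adjacency used in the proof in [1]; see the proof of their Lemma 1. We call the algorithm *two-sided* $(\varepsilon,\delta)$-DP if, for every such pair, (3) holds both as written and with the datasets exchanged. Section 4 also considers deleting a user and replacing her sequence.

**Paper organization.** Section 3 presents the main theorem. Section 4 treats the reverse inequality, and Section 5 lists open questions. Full proofs are in the supplementary material.

## 3 Erasing a Sequence

Suppose that $\theta=2$ and that twenty users, including $u$, hold the prefix "su". Consider all batches that produce a given level of the trie containing "su". Erasing the sequence of $u$ changes this level only if the batch contains $u$ and exactly one other holder. In any batch, at most two of the twenty holders are in this position. The holders are interchangeable, so $u$ is in this position in at most a tenth of these batches, whatever the other users hold.

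**Privacy guarantees.** The same reasoning gives the main theorem.

**Theorem 1.** *If $q\theta<1$, then for every set $\mathcal S$ of tries,*

$$P(\mathcal M(\mathcal D)\in\mathcal S)\le(1-q\theta)^{-L}\,P(\mathcal M(\mathcal D')\in\mathcal S)+\frac1{\theta!}.$$

*In particular, (3) holds with the parameters (2) throughout the range (1).*

*Proof sketch.* By a union bound, the shortest prefix of $w$ with at most $1/q$ holders enters the trie with probability at most $1/\theta!$. For a prefix with more holders, $u$ is pivotal in at most a fraction $q\theta$ of the relevant batches. Each factor in (4) therefore retains at least a fraction $1-q\theta$ of its value. See Appendix A.

## 4 Restoring a Sequence

We now ask whether (3) can be reversed. With a fixed batch size, the pigeonhole principle can force some prefix into the trie, and one user can be enough to prevent this.

**Proposition 1.** *Let $\theta\ge6$, $n=(2\theta-1)^2$, $\gamma=1$ and $L\ge2$, so that (1) holds. There are datasets $\mathcal D,\mathcal D'$ as in Section 2 and a set $\mathcal S$ such that*

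$$P(\mathcal M(\mathcal D)\in\mathcal S)=0,\qquad P(\mathcal M(\mathcal D')\in\mathcal S)\ge\frac1n>\frac{\theta-2}{(\theta-3)\,\theta!}.$$

*Thus two-sided DP with the $\delta$ of (2) fails for every finite $\varepsilon$. It also fails if adjacency means replacing one nonempty sequence by another, or adding or deleting a user with $m$ unchanged.*

In this example almost every user holds a prefix that is one vote short of the threshold. This is the only obstruction, and it is unlikely in a large batch.

**Theorem 2.** *Let $\theta\ge4$ and $q\le1/(\theta+1)$. Put $c=1/2$ if $\theta\ge10$, and $c=1/12$ otherwise. For every set $\mathcal S$ of tries,*

$$P(\mathcal M(\mathcal D')\in\mathcal S)\le(1-q\theta)^{-1}P(\mathcal M(\mathcal D)\in\mathcal S)+L(n+1)e^{-cm/\theta}.$$

*Proof sketch.* Only the round in which $w$ leaves the trie matters. In that round we exchange $u$ for an unsampled user whose vote changes nothing. There are many such users unless almost everyone holds a prefix with exactly $\theta-1$ votes. See Appendix B.

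**Corollary 1.** *Assume (1) and*

$$m\ge\frac{\theta}{c}\ln\big(L(n+1)\,\theta!\big).\tag{5}$$

*Then $\mathcal M$ is two-sided $(\varepsilon,1/\theta!)$-DP, with $\varepsilon$ as in (2).*

Table 1 evaluates (5) for the parameters in [1, Table 1]. The condition holds for all entries with $10^5\le n\le10^7$, the regime targeted in [1]. It does not hold for the entries with $n=10^4$, for which we neither prove nor refute two-sided privacy.

| $n$ | $\theta$ | $m=\lfloor\gamma\sqrt n\rfloor$ | Least $m$ satisfying (5) |
|---|---|---|---|
| $10^4$ | 10 / 12 | 181 / 151 | 533 / 757 |
| $10^5$ | 11 / 14 | 1647 / 1293 | 689 / 1093 |
| $10^6$ | 12 / 15 | 15100 / 12080 | 867 / 1321 |
| $10^7$ | 13 / 17 | 139424 / 106600 | 1066 / 1766 |

*Table 1: Condition (5) for $L=10$ and $\varepsilon=2$. The two entries in each cell correspond to $\delta\le1/(300n)$ and $\delta\le1/n^2$.*

**Remarks.** First, the additive term in Theorem 2 must depend on $L$. Fix any parameters satisfying (1). Let $n-m+\theta$ users, including $u$, have the same sequence $w$ of length $L$, and let the rest have empty sequences. On $\mathcal D$, the sequence $w$ is always found. On $\mathcal D'$, it is lost if some batch contains all $m-\theta+1$ users with empty sequences. The probability of this tends to 1 as $L$ grows.

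Second, let $\mathcal D^-$ be $\mathcal D$ with the user $u$ deleted and $m$ unchanged. A run on $\mathcal D^-$ is a run on $\mathcal D$ conditioned on never sampling $u$, so

$$P(\mathcal M(\mathcal D^-)\in\mathcal S)\le(1-q)^{-L}P(\mathcal M(\mathcal D)\in\mathcal S).$$

This settles every direction of erasure, deletion and replacement. This inequality and (3) hold throughout (1), within the parameters (2). Proposition 1 refutes the other directions.

## 5 Conclusion and Open Questions

The privacy inequality of [1] follows from a union bound for rare prefixes and symmetry among the holders of popular ones. Its reverse needs an additional hypothesis, and (5) is sufficient. Two questions remain: (a) what is the smallest batch size for which two-sided privacy holds with the parameters (2), and (b) does it hold for the two settings with $n=10^4$ in Table 1?

# Supplementary Material

## A Proof of Theorem 1

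Call a prefix of $w$ *rare* if it has at most $1/q$ holders in $\mathcal D$.

**Tries containing a rare prefix.** Such a trie contains the shortest rare prefix, say $p_j(w)$, which has $k\le1/q$ holders. For it to be output on $\mathcal D$, some $\theta$ of these holders must lie in $B_j$. Any given $\theta$ users all lie in $B_j$ with probability $\binom m\theta/\binom n\theta\le q^\theta$. These tries therefore have total probability at most

$$\binom k\theta q^\theta\le\frac{(kq)^\theta}{\theta!}\le\frac1{\theta!}.\tag{6}$$

**All other tries.** Fix a trie $T$ containing no rare prefix. We claim that for every round $i$,

$$|A_i'|\ge(1-q\theta)\,|A_i|.\tag{7}$$

If $i>|w|$ or $p_i(w)\notin T$, then erasing $w$ at most removes a vote for a prefix that is rejected anyway. Hence $A_i\subseteq A_i'$.

Otherwise $p_i(w)\in T$, so its set $K$ of holders in $\mathcal D$ has size greater than $1/q$. Call $v\in K$ *pivotal* for a batch $B$ if $v\in B$ and $|B\cap K|=\theta$. Each batch has at most $\theta$ pivotal users.

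Exchanging two members of $K$ preserves every vote count in round $i$, so it maps $A_i$ onto itself. All members of $K$ are therefore pivotal for the same number of batches in $A_i$. By double counting, this number is at most

$$\frac{\theta\,|A_i|}{|K|}\le q\theta\,|A_i|.$$

If $u$ is not pivotal for $B\in A_i$, then $p_i(w)$ still has at least $\theta$ votes after $w$ is erased. No other count changes, so $B\in A_i'$. This proves (7).

By (4) and (7), $P(\mathcal M(\mathcal D)=T)\le(1-q\theta)^{-L}P(\mathcal M(\mathcal D')=T)$. Sum over the tries in $\mathcal S$ that contain no rare prefix, and add (6). ∎

## B Proof of Proposition 1 and Theorem 2

Theorem 2 needs one tail bound. Fix a round $i$ and a set $B$ of users, and work in $\mathcal D'$. Call a user *critical* if she holds a prefix of length $i$ that has exactly $\theta-1$ holders in $B$. She need not belong to $B$. Call $B$ *bad for round $i$* if more than $n-n/\theta$ users are critical.

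**Lemma 1.** *Under the hypotheses of Theorem 2, a uniform batch is bad for round $i$ with probability at most $(n+1)e^{-cm/\theta}$.*

*Proof.* Form $B$ by including each user independently with probability $q$. The most likely size of $B$ is $m$, so this size has probability at least $1/(n+1)$. Conditioned on this size, $B$ is a uniform batch. It thus suffices to show that the independent sample is bad with probability at most $e^{-cm/\theta}$.

Put $h=\theta-1$. For a prefix of length $i$ with $k$ holders, let $\lambda=kq$, and let $b$ be the probability that exactly $h$ of them are sampled. We use the known comparison (see [5])

$$b\le\frac{1}{1-q}\cdot\frac{e^{-\lambda}\lambda^h}{h!}.\tag{8}$$

Here is a proof. If $k<h$ then $b=0$. Otherwise put $x=(h-1)/k$. Bounding a sum by an integral and then using $\ln y\le y-1$ gives

$$\begin{aligned}
\ln\frac{(1-q)\,b\,h!}{e^{-\lambda}\lambda^h}
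&=\sum_{r=1}^{h-1}\ln\Big(1-\frac rk\Big)+k(1-x)\ln(1-q)+kq\\
&\le k\int_0^x\ln(1-s)\,ds+k(1-x)\ln(1-q)+kq\\
&=k\Big[(1-x)\ln\frac{1-q}{1-x}+q-x\Big]\le0.
\end{aligned}$$

The function $\lambda^he^{-\lambda h/\theta}$ is largest at $\lambda=\theta$, and $1/(1-q)\le1+1/\theta$. Hence (8) gives

$$b\,e^{\lambda/\theta}\le\kappa:=\Big(1+\frac1\theta\Big)\frac{(\theta/e)^h}{h!}.$$

For $\theta=4$ we have $\kappa=40/(3e^3)<2/3$. In general, Stirling's bound $h!\ge\sqrt{2\pi h}\,(h/e)^h$ gives $\kappa\le(1+1/\theta)\,e/\sqrt{2\pi h}$. This is below $2/3$ for $\theta\ge5$ and below $2/5$ for $\theta\ge10$. In every case, $1-1/\theta-\kappa\ge c$.

Let $W$ be $q$ times the number of critical users. Distinct prefixes of length $i$ have disjoint sets of holders, so their counts are independent and $\sum_p\lambda_p\le m$. Using $e^y-1\le ye^y$,

$$\mathbb E\,e^{W/\theta}=\prod_p\Big(1+b_p\big(e^{\lambda_p/\theta}-1\big)\Big)\le\prod_p\Big(1+\frac{\kappa\lambda_p}{\theta}\Big)\le e^{\kappa m/\theta}.$$

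A bad sample has $W>m(1-1/\theta)$. By Markov's inequality, this has probability at most $e^{-(1-1/\theta-\kappa)m/\theta}\le e^{-cm/\theta}$. ∎

### B.1 Proof of Proposition 1

Here $m=2\theta-1$. Let $N=(n-1)/2$. Among the users other than $u$, let $N$ have the word "a" and $N$ have the word "b". In $\mathcal D$, let $u$ have "a". Let $\mathcal S$ contain only the trie consisting of the root.

On $\mathcal D$, every batch has at least $\theta$ holders of "a" or at least $\theta$ holders of "b". So $P(\mathcal M(\mathcal D)\in\mathcal S)=0$.

On $\mathcal D'$, the output lies in $\mathcal S$ if $B_1$ consists of $u$ and $\theta-1$ holders of each letter. Given $u\in B_1$, the number $r$ of sampled holders of "a" takes the $m$ values $0,\dots,2\theta-2$, with probabilities proportional to $\binom Nr\binom N{2\theta-2-r}$. These weights are symmetric and log-concave, so $r=\theta-1$ is a most likely value. Hence

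$$P(\mathcal M(\mathcal D')\in\mathcal S)\ge\frac mn\cdot\frac1m=\frac1{(2\theta-1)^2}>\frac{4}{3\,\theta!}\ge\frac{\theta-2}{(\theta-3)\,\theta!}.$$

The strict inequality holds at $\theta=6$, and it persists because $\theta!/(2\theta-1)^2$ increases from there.

For the other adjacencies, give $u$ the word "c" instead of the empty sequence. The same lower bound holds. The probability of $\mathcal S$ drops to zero if "c" is replaced by "a", and also if $u$ is deleted. ∎

### B.2 Proof of Theorem 2

Let $E$ be the event that no $B_i$ is bad for its round. By Lemma 1, $E$ fails with probability at most $L(n+1)e^{-cm/\theta}$. It therefore suffices to show, for each trie $T$, that

$$P(\mathcal M(\mathcal D')=T\text{ and }E)\le(1-q\theta)^{-1}P(\mathcal M(\mathcal D)=T).\tag{9}$$

If $p_i(w)\in T$, restoring $w$ can only add a vote for a prefix that is already accepted, so $A_i'\subseteq A_i$. The same inclusion holds if $i>|w|$ or $p_{i-1}(w)\notin T$, since $u$ then casts no vote. This covers every round except the first $j\le|w|$ with $p_j(w)\notin T$. If there is no such $j$, then (9) follows from (4).

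Otherwise, let $O$ be the set of batches in $A_j'$ that omit $u$, so that $O\subseteq A_j$. Let $I$ be the set of batches in $A_j'$ that contain $u$ and are not bad for round $j$.

For $B\in I$, at least $n/\theta-m>0$ users $v\notin B$ are not critical. Replacing $u$ by such a $v$ moves no count across the threshold in $\mathcal D'$, so it produces a batch in $O$. Each batch in $O$ arises from at most $m$ pairs $(B,v)$, because the choice of $v$ among its members determines $B$. Thus $|I|\,(n/\theta-m)\le m\,|O|$, and

$$|I|+|O|\le\Big(1+\frac{m}{n/\theta-m}\Big)|O|=\frac{|O|}{1-q\theta}\le\frac{|A_j|}{1-q\theta}.$$

The event on the left of (9) requires $B_j\in I\cup O$, and $B_i\in A_i'\subseteq A_i$ for every $i\ne j$. Independence of the batches and (4) now give (9). ∎

## C Proof of Corollary 1

Condition (5) says that $L(n+1)e^{-cm/\theta}\le1/\theta!$. Also $(1-q\theta)^{-1}\le(1-q\theta)^{-L}=e^\varepsilon$. Theorem 1 gives one direction and Theorem 2 gives the other. ∎
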